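# Universal Learning from Ergodic Data: Noiseless Labels Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle whether every measurable function can be learned from its exact values along a stationary ergodic sequence. Nobel and Adams showed in 2001 that this is possible when the marginal distribution is comparable to a known reference measure. Existing impossibility results need either noisy labels or non-stationary inputs. We prove that without prior knowledge the answer is negative. Every rule that is consistent under finitely dependent inputs has risk tending to 1, along a subsequence, under some mixing process with uniform marginal. We also show that no scheme reconstructs every ergodic map from one noiseless orbit, even if the invariant density is a positive step function. Finally, we determine which bounds on the deviation from the reference measure restore learnability: it is necessary and sufficient that regions of low density be uniformly small. The proofs use random measurable sets and partitions at scales adapted to the learner.

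## 1 Introduction

**Learning from dependent data.** A learner observes pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and returns a predictor, which is evaluated on a new pair with the same marginal distribution. For i.i.d. data, a single rule is consistent for every distribution [13]. The natural weakening of independence is stationary ergodicity, under which empirical averages still converge, although at no guaranteed rate. This suffices for VC classes [3] and for regression functions with a uniform Lipschitz bound [14]. It does not suffice for density estimation [1] or for testing independence [15]. Nobel [10] proved that it also does not suffice for unrestricted classification or regression with noisy labels.

**Noiseless labels.** Suppose now that $Y_t=f^*(X_t)$ for an unknown measurable function $f^*$. This case includes the identification of a dynamical system from one orbit, where $Y_t=X_{t+1}=T(X_t)$; see the survey [9]. It behaves differently from the noisy case, because the learner knows that the optimal risk is zero.

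Nobel and Adams [11] showed that every measurable function can be recovered if the marginal $\mu$ is comparable to a known reference measure. Given a reference measure $\lambda$ and a constant $C$, Adams and Nobel [2] constructed a scheme that recovers every ergodic map whose invariant measure satisfies $1/C\le d\mu/d\lambda\le C$. They also showed that one cannot require the estimate to equal $T$ exactly on most of the space.

In the other direction, Hanneke [6, Section 5.2] proved that no rule learns all noiseless targets under all processes with convergent relative frequencies. That class is much larger than the stationary ergodic one, and the counterexamples are not stationary. These results leave the following question, to which we know of no earlier answer.

**Open Problem.** *Can every measurable function be learned from noiseless stationary ergodic samples, and can every ergodic map be reconstructed from one orbit? If not, what must be known about the marginal?*

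**Summary of contributions.** We answer both existence questions in the negative. We work on $\mathcal X=[0,1)$ with Lebesgue measure $\lambda$, and write $R_n$ for the $L^1(\mu)$ error after $n$ observations.

**Theorem 1.** *No learning rule is weakly consistent for all stationary ergodic processes and all binary targets. More precisely, suppose a rule is weakly consistent for all binary targets under every block factor of an i.i.d. sequence whose marginal density is a positive step function. Then there are a factor of an i.i.d. sequence with uniform marginal, a binary target, and deterministic times $N_1<N_2<\cdots$ such that*
$$R_{N_k}\to 1\quad(a.s.).$$

**Theorem 2.** *No scheme consistently reconstructs, from one orbit, every invertible ergodic map $T$ of $\mathcal X$ whose invariant density is a positive step function. Even the first binary digit of $T(x)$ cannot be consistently estimated.*

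Thus the constant $C$ of [2] has to be known, and its mere existence is not enough. The knowledge that matters is a *uniform positivity* condition.

**Condition UP.** *A class $\mathcal P$ of probability densities on $\mathcal X$ satisfies* UP *if*
$$\lim_{\delta\to0}\ \sup_{p\in\mathcal P}\ \lambda\{x:p(x)\le\delta\}=0.$$

Call a density $q$ *flatter* than $p$ if $\int\varphi(q)\,d\lambda\le\int\varphi(p)\,d\lambda$ for every convex $\varphi:[0,\infty)\to\mathbb R$. A class is *closed under flattening* if it contains every density flatter than one of its members. Such classes express how far the marginal may be from the reference measure. They include those defined by upper bounds, lower bounds, $L^r$ bounds and $f$-divergence bounds, together with all their unions and intersections.

**Theorem 3.** *For a nonempty class $\mathcal P$ closed under flattening, the following are equivalent.*

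1. *$\mathcal P$ satisfies* UP.
2. *Some rule is strongly consistent for all $[0,1]$-valued targets and all stationary ergodic processes with marginal density in $\mathcal P$.*
3. *Some rule is weakly consistent for all binary targets and all factors of i.i.d. sequences with marginal density in $\mathcal P$.*
4. *Some reconstruction scheme is strongly consistent for all ergodic maps with invariant density in $\mathcal P$.*
5. *Some reconstruction scheme is weakly consistent for all such maps.*

**Outline of paper.** Section 2 gives the definitions and proves that UP is sufficient. Section 3 proves Theorem 1, and Section 4 extends the construction to deterministic systems. Section 5 completes the characterization and derives consequences. Section 6 treats the averaged risk, and Section 7 lists open directions.

## 2 Background and Preliminaries

### 2.1 Formal setup

**Processes.** Let $\mathbb X=(X_t)_{t\ge1}$ be a stationary process in $\mathcal X$ with marginal $\mu$. It is a *factor of an i.i.d. sequence* $(\omega_t)_{t\in\mathbb Z}$ if $X_t=F((\omega_{t+r})_{r\in\mathbb Z})$ for some measurable $F$. It is a *block factor* if $F$ depends on finitely many of the $\omega_{t+r}$. Factors of i.i.d. sequences are mixing in the sense of ergodic theory, hence ergodic.

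**Learning rules.** A target is a Borel function $f^*:\mathcal X\to[0,1]$. The observations are $W_t=(X_t,f^*(X_t))$, and they lie in $\mathcal W=\mathcal X\times[0,1]$. A learning rule is a sequence of Borel maps $\hat f_n:\mathcal W^n\times\mathcal X\to[0,1]$. Its risk is
$$R_n=\int|\hat f_n(W_1,\dots,W_n,x)-f^*(x)|\,\mu(dx).$$
The rule is *weakly consistent* if $R_n\to0$ in probability, and *strongly consistent* if $R_n\to0$ almost surely. For binary targets, averaging a randomized rule over its seed preserves the expected risk. Our impossibility results therefore cover randomized rules.

**Reconstruction schemes.** Let $T$ preserve $\mu$ and be ergodic, let $X_1\sim\mu$, and let $X_{t+1}=T(X_t)$. Reconstruction schemes and their consistency are defined as above, with $\mathcal W=\mathcal X$, $W_t=X_t$ and $f^*=T$. Invertibility is understood modulo null sets.

Write $\ell_T(x)=\mathbf 1\{T(x)\ge1/2\}$. If $\mu$ has a density, then $\mu\{T=1/2\}=0$, so thresholding a consistent estimate of $T$ gives a consistent estimate of $\ell_T$. The same holds for the weak topology used in [2], which requires $\mu(\hat T_n^{-1}A\,\triangle\,T^{-1}A)\to0$ for every Borel set $A$. Theorem 2 therefore applies to that notion too.

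**Notation.** We write $\|\cdot\|$ for the norm of $L^1(\lambda)$, $\oplus$ for addition modulo 2, and $P\Psi$ for the mean of $\Psi$ under $P$. For laws $P,Q$ of processes, $d_n(P,Q)$ is the total variation distance between the laws of the first $n$ coordinates. The *$M$-cells* are the intervals $[c/M,(c+1)/M)$ for $0\le c<M$. The index of the $M$-cell containing $x$ is $[x]_M=\lfloor Mx\rfloor$.

### 2.2 Sufficient condition for learning

Any fixed positive accuracy can be reached without prior knowledge.

**Lemma 4.** *For every $\varepsilon>0$ there is a rule such that, for every stationary ergodic process and every target, almost surely $R_n\le\varepsilon$ for all large $n$.*

**Proof.** Enumerate as $\phi_1,\phi_2,\dots$ the step functions with rational breakpoints and rational values in $[0,1]$. Output the first $\phi_i$ whose empirical absolute error is less than $\varepsilon$, or $\phi_1$ if there is none.

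By the ergodic theorem, almost surely the empirical error of every $\phi_i$ converges to its risk. These functions approximate every target in $L^1(\mu)$, so some $\phi_{i^*}$ has risk less than $\varepsilon$. It is eventually always accepted. The finitely many $\phi_i$ with $i<i^*$ and risk above $\varepsilon$ are eventually always rejected. ∎

To obtain consistency, $\varepsilon$ must be chosen from the data. Under UP this can be done by comparing candidates under $\lambda$, in the manner of Lepskii's method [8] and of the use of the reference measure in [2, 11].

**Proposition 5.** *If $\mathcal P$ satisfies* UP, *some rule is strongly consistent for all targets and all stationary ergodic processes with marginal density in $\mathcal P$.*

**Proof.** Put
$$\rho(\varepsilon)=\sqrt\varepsilon+\sup_{p\in\mathcal P}\lambda\{p\le\sqrt\varepsilon\}.$$
This function is nondecreasing and tends to $0$ as $\varepsilon\to0$. For $p\in\mathcal P$ and $[0,1]$-valued $u,v$, splitting $\mathcal X$ according to whether $p\le\sqrt\varepsilon$ gives
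$$\int|u-v|\,p\,d\lambda\le\varepsilon\quad\Longrightarrow\quad\|u-v\|\le\rho(\varepsilon).\tag{1}$$

Let $u_{n,k}$ be the output of the rule of Lemma 4 with $\varepsilon=1/k$. Call $k$ *admissible* if $\|u_{n,k}-u_{n,j}\|\le2\rho(1/j)$ for all $j\le k$. Output $u_{n,\kappa_n}$, where $\kappa_n$ is the largest admissible $k\le n$.

Fix $k$. By Lemma 4 and (1), almost surely for all large $n$ we have $\|u_{n,j}-f^*\|\le\rho(1/j)$ for every $j\le k$. Then $k$ is admissible, so $\kappa_n\ge k$ and
$$\|u_{n,\kappa_n}-f^*\|\le3\rho(1/k).$$
Hence the output converges to $f^*$ in $L^1(\lambda)$ almost surely. Since it is bounded and $\mu\ll\lambda$, it also converges in $L^1(\mu)$. ∎

### 2.3 Reduction to two-level densities

For $\beta\in(0,1)$, let $\mathcal T_\beta$ be the class of densities
$$\delta\,\mathbf 1_A+\frac{1-\delta\beta}{1-\beta}\,\mathbf 1_{\mathcal X\setminus A},\qquad 0<\delta\le1,$$
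where $A$ is a finite union of intervals with $\lambda(A)=\beta$. Such a density is at least $\delta$ everywhere. The choice $\delta=1$ gives the uniform density.

**Lemma 6.** *If $\mathcal P$ is closed under flattening and fails* UP, *then $\mathcal T_\beta\subset\mathcal P$ for some dyadic rational $\beta\in(0,1)$.*

**Proof.** The limit in UP exists by monotonicity and is positive. Take a dyadic $\beta>0$ strictly below it. Given $\delta\in(0,1]$, choose $p\in\mathcal P$ and a set $A\subset\{p\le\delta\}$ of measure $\beta$.

Replace $p$ by its averages on $A$ and on $\mathcal X\setminus A$. The value on $A$ is then at most $\delta$. Next mix with the uniform density until this value equals $\delta$. By Jensen's inequality, both operations produce flatter densities. The result has the same distribution of values as every member of $\mathcal T_\beta$ with parameter $\delta$, so all these members are flatter than $p$. ∎

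### 2.4 Remarks on the construction

Suppose a fine comb of measure $\beta$ has a very small density $\delta$, and the labels on the comb are flipped. A consistent rule must eventually flip its predictions on almost the whole comb.

Now let the position of the comb change very slowly, so that the marginal becomes uniform. Flipped labels have frequency $\delta\beta$, so they can be attributed to a fixed set of measure about $\delta\beta$. If this set is a random union of sufficiently short intervals, the rule cannot distinguish the two situations. It flips its predictions on the whole comb and is wrong on a set of measure about $\beta$.

We repeat this at infinitely many scales. Two further issues arise. A Borel rule can read all digits of its inputs, so later stages must not undo earlier ones. For Theorem 2, the auxiliary processes and the final one must moreover be deterministic orbits.

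Several ingredients come from earlier work. Diagonalizing against a consistent estimator goes back to Bailey [4] and Ryabko [12]. The conflict between rare and frequent parts of a sample also appears in [6]. From Blanchard, Cosson and Hanneke [5] we use the technique of imitating pointwise independent choices by random unions of short intervals of summable measure, with the scale chosen after the horizon. The passage from cyclic permutations to ergodic maps follows Katok and Stepin [7].

## 3 Main Result

Theorem 1 is the case $\beta_k=1-2^{-k}$ of the next statement.

**Proposition 7.** *Let $\beta_1,\beta_2,\dots$ be dyadic rationals in $(0,1)$. Suppose a rule is weakly consistent for all binary targets under every block factor with marginal density in $\bigcup_k\mathcal T_{\beta_k}$. Then there are a factor of an i.i.d. sequence with uniform marginal, a binary target, and times $N_1<N_2<\cdots$ such that*
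$$\liminf_{k\to\infty}\,(R_{N_k}-\beta_k)\ge0\quad(a.s.).$$

Both here and in Section 4, stage $k$ produces a law $P_k$ on $\mathcal W^{\mathbb N}$, a binary function $h_k$, a time $N_k>N_{k-1}$, and a compact subset $K_k$ of the Borel set
$$E_k=\{w\in\mathcal W^{N_k}:\ \|\hat f_{N_k}(w,\cdot)-h_{k-1}\|\ge\beta_k-2^{-k}\}.\tag{2}$$
We keep track of all earlier stages through the potential
$$\Phi_k(w)=\sum_{j=1}^k2^j\,\mathbf 1\{(w_1,\dots,w_{N_j})\notin K_j\},\qquad\Phi_0=0.\tag{3}$$

We use two lemmas, proved at the end of the section. The first passes to the limit. The second says that a fixed measurable function barely notices changes made at a sufficiently fine scale.

**Lemma 8.** *Suppose that $P_k\Phi_k<1$ for all $k$, that the finite-dimensional marginals of $P_k$ converge weakly to those of $P$, and that $\|h_k-h\|\to0$. Then, $P$-almost surely,*
$$\liminf_{k\to\infty}\big(\|\hat f_{N_k}-h\|-\beta_k\big)\ge0.$$

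**Lemma 9.** *Let $\Psi:\mathcal X^n\to[0,B]$ be Borel and let $C,\eta>0$. For all sufficiently large $M$, any two laws $P,Q$ on $\mathcal X^n$ with densities at most $C$ satisfy*
$$|P\Psi-Q\Psi|\le\eta+B\tau,$$
*where $\tau$ is the total variation distance between the laws of $([x_t]_M)_{t\le n}$ under $P$ and $Q$.*

**Proof of Proposition 7.** We work with one i.i.d. sequence $(\omega_t)_{t\in\mathbb Z}$, in which each $\omega_t$ consists of countably many independent uniform variables. *Fresh* randomness at time $t$ means coordinates of $\omega_t$ that have not been used before. Points of $\mathcal X$ are identified with their binary expansions.

Start with an i.i.d. uniform process $\mathbb X^0$, and set $h_0=0$, $m_0=0$ and $N_0=1$. Let $P_k$ denote the law of $(X^k_t,h_k(X^k_t))_{t\ge1}$. We maintain three properties.

- (a) $\mathbb X^k$ is a block factor with uniform marginal. Its digits after position $m_k$ are i.i.d. fair bits, independent of the process of its first $m_k$ digits.
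- (b) $h_k$ depends only on the first $m_k$ digits.
- (c) $P_k\Phi_k<1$.

Suppose stage $k-1$ is complete. Put $n=N_{k-1}$ and
$$\Psi=\Phi_{k-1}+2^k\,\mathbf 1\{y_1\ne h_{k-1}(x_1)\}.$$
This is a bounded function of the first $n$ labelled points $(x_t,y_t)$, and $P_{k-1}\Psi<1$.

*Step 1: processes with a rare region.* Write $\beta_k=b/a$ with $a=2^u$. For $s\in\mathbb Z_a$, call the values $s+1,\dots,s+b$ *rare for $s$* and the other values *common for $s$*. Take $j\ge m_{k-1}$, and let $I(x)\in\mathbb Z_a$ be the integer formed by digits $j+1,\dots,j+u$ of $x$. The set
$$A_s=\{x:I(x)\text{ is rare for }s\}$$
has measure $\beta_k$.

Take $\delta\in(0,1)$ and fresh i.i.d. Bernoulli$(\delta\beta_k)$ variables $D_t$. Define $\mathbb X^{k,s}$ by overwriting $I(X_t^{k-1})$ with a fresh uniform rare value if $D_t=1$, and with a fresh uniform common value otherwise. This is a block factor. Its marginal density belongs to $\mathcal T_{\beta_k}$ and equals $\delta$ on $A_s$. Let $Q^s$ be its law when it is labelled by
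$$g_s=h_{k-1}\oplus\mathbf 1_{A_s}.$$

By (a), the first $n$ points of $\mathbb X^{k-1}$ and of $\mathbb X^{k,s}$ have densities at most $(2^{m_{k-1}}a)^n$, whatever $j$ and $\delta$ are. The two processes share their first $j$ digits. Apply Lemma 9 with $M=2^j$ to the function
$$(x_t)_{t\le n}\mapsto\Psi\big((x_t,h_{k-1}(x_t))_{t\le n}\big).$$
For large $j$, its means under the two processes are arbitrarily close, uniformly in $\delta$ and $s$. Labelling $\mathbb X^{k,s}$ by $g_s$ instead of $h_{k-1}$ changes one of the first $n$ labels with probability at most $n\delta$. We can therefore fix $j$, $\delta$ and $\eta>0$ such that
$$Q^s\Psi\le1-2\eta\qquad\text{for all }s.$$

*Step 2: waiting for the rule.* The rule is consistent under each $Q^s$, and the marginal density is at least $\delta$. Hence $\|\hat f_N-g_s\|\to0$ in $Q^s$-probability. Also $\|g_s-h_{k-1}\|=\beta_k$.

Let $Q=a^{-1}\sum_sQ^s$. We can choose $N_k>n$ so that $Q(E_k^c)<2^{-k}\eta$. By inner regularity, some compact $K_k\subset E_k$ satisfies $Q(K_k^c)<2^{-k}\eta$. Consequently
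$$Q\Psi'<1,\qquad\text{where}\quad\Psi'=\Phi_k+2^k\,\mathbf 1\{y_1\ne h_{k-1}(x_1)\}.\tag{4}$$

*Step 3: replacing the mixture by one process and one target.* Attach to each time $r$ fresh independent uniform variables $V_r\in[0,1]$ and $\xi_r\in\mathbb Z_a$. For an integer $L$, put $S_t=\xi_r$, where $r$ minimizes $V_r$ over $t\le r\le t+L$. Then $S_t$ is uniform. Moreover $\mathbb P(S_t\ne S_{t+1})\le2/L$, since a change requires the minimum over $[t,t+L+1]$ to be attained at an endpoint.

For an integer $v$, let $B(x)$ be the string of the $v$ digits following position $j+u$, and put $m_k=j+u+v$. Given $G\subset\{0,1\}^v$, define $\mathbb X^G$ by overwriting $I(X_t^{k-1})$ with a fresh uniform value that is rare for $S_t$ if $B(X_t^{k-1})\in G$, and common for $S_t$ otherwise. Let $P^G$ be its law when it is labelled by
$$h^G(x)=h_{k-1}(x)\oplus\mathbf 1\{B(x)\in G\}.$$
Since $S_t$ is uniform and independent of $X_t^{k-1}$, the new value of $I$ is uniform conditionally on $X_t^{k-1}$. Thus $\mathbb X^G$ has uniform marginal, and (a) and (b) hold for every $G$.

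Now draw $G$ at random, including each string independently with probability $\delta\beta_k$. We couple the resulting law $\mathbb E_GP^G$ with $Q$. Take $s=S_1$. If the string $B(X_t^{k-1})$ has not occurred at times $1,\dots,t-1$, take $D_t=\mathbf 1\{B(X_t^{k-1})\in G\}$. Otherwise draw $D_t$ independently. These $D_t$ are i.i.d. Bernoulli$(\delta\beta_k)$ and independent of $\mathbb X^{k-1}$ and $(S_t)$.

Use the same fresh variables for overwriting in both processes. The two labelled samples then agree up to time $N_k$ unless $S_t$ changes or a string repeats. Therefore
$$d_{N_k}(\mathbb E_GP^G,Q)\le\frac{2N_k}{L}+\frac{N_k^2}{2^v}.$$

For large $L$ and $v$, (4) gives $\mathbb E_GP^G\Psi'<1$. Fix a set $G$ with $P^G\Psi'<1$, and put $\mathbb X^k=\mathbb X^G$ and $h_k=h^G$. Then (c) holds. The last term of $\Psi'$ also gives
$$\|h_k-h_{k-1}\|\le2^{-k}.\tag{5}$$

*Step 4: the limit.* The first $m_k$ digits never change after stage $k$. Hence $X_t^k$ converges to a point $X_t$, and $\mathbb X$ is a factor of $(\omega_t)$ with uniform marginal. By (5) and the Borel–Cantelli lemma, $h_k$ converges almost everywhere to a binary Borel function $f^*$. By (b),
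$$h_k(X_t^k)=h_k(X_t)\to f^*(X_t)\quad(a.s.).$$
The labelled processes thus converge coordinatewise almost surely. Lemma 8 with $h=f^*$ completes the proof. ∎

**Proof of Lemma 8.** For $k\ge j$, the bound $P_k\Phi_k<1$ gives $P_k(K_j)\ge1-2^{-j}$. Since $K_j$ is closed, the portmanteau theorem gives $P(K_j)\ge1-2^{-j}$. By the Borel–Cantelli lemma, almost surely the first $N_k$ observations lie in $K_k$ for all large $k$. For those $k$,
$$\|\hat f_{N_k}-h\|\ge\beta_k-2^{-k}-\|h_{k-1}-h\|.\qquad∎$$

**Proof of Lemma 9.** Let $\Psi_M$ be obtained by averaging $\Psi$ over products of $M$-cells. Averaging is a contraction in $L^1$ and uniformly continuous functions are dense, so $\Psi_M\to\Psi$ in $L^1(\lambda^n)$. The claim follows from
$$|P\Psi-Q\Psi|\le2C\|\Psi-\Psi_M\|_{L^1(\lambda^n)}+|P\Psi_M-Q\Psi_M|,$$
because the last term is at most $B\tau$. ∎

## 4 Extension to Deterministic Dynamical Systems

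A reconstruction scheme promises nothing on the processes of Section 3, since they are not orbits. We also cannot replace them by a fixed countable list of maps, because a scheme could test the identities $X_{t+1}=T(X_t)$ exactly for each map on the list. We use random maps whose orbits, after averaging over the map, have densities.

Call a process *diffuse* if all its finite-dimensional laws have Lebesgue densities. An *$M$-cycle* $\sigma$ is a permutation of $\{0,\dots,M-1\}$ consisting of a single cycle. We identify it with the map of $\mathcal X$ that translates cell $c$ onto cell $\sigma(c)$.

The *blurred orbit* of $\sigma$ starts from a uniform cell $C_1$, sets $C_{t+1}=\sigma(C_t)$, and draws each $X_t$ independently and uniformly in cell $C_t$. Its law $P_\sigma$ is stationary and diffuse, with uniform marginal. The main new ingredient is that random cycles imitate every process with these properties.

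**Lemma 10.** *Let $P$ be stationary and diffuse with uniform marginal, not necessarily ergodic. For all $n,m\ge1$ and $\eta>0$, there are a multiple $M\ge2m$ of $m$ and a random $M$-cycle $\sigma$ such that $d_n(\mathbb EP_\sigma,P)\le\eta$.*

**Proof.** Choose a multiple $m'$ of $m$ such that averaging the density of $(X_1,\dots,X_n)$ over products of $m'$-cells changes its law by at most $\eta/3$ in total variation. Put $Z_t=[X_t]_{m'}$.

Concatenate $r$ independent copies of $(Z_1,\dots,Z_L)$, where $L\ge n$. As $r\to\infty$, the frequency of every letter tends to $1/m'$. By stationarity and the law of large numbers, the empirical law of the $n$-blocks lying inside a copy tends to the law of $(Z_1,\dots,Z_n)$. The remaining blocks form a fraction at most $n/L$. Appending $o(r)$ letters makes all letter counts equal.

Taking $L$ and then $r$ large, we obtain a cyclic word with two properties. Every letter occurs the same number $\nu$ of times. The $n$-block at a uniform position is within $\eta/3$ of $(Z_1,\dots,Z_n)$ in total variation. Repeating the word preserves both properties, so we may assume $\nu\ge\max(2,n,3n^2/\eta)$.

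Put $M=m'\nu$. Independently for each letter $c$, draw a uniform bijection between its $\nu$ occurrences and the $\nu$ $M$-cells contained in the $m'$-cell $c$. Let $\sigma$ send the cell of each position to the cell of the next position. This is an $M$-cycle.

The blurred orbit starts at a uniform position of the word, independent of the bijections. Given this position, its first $n$ cells are sampled without replacement inside the $m'$-cells spelled by the word. Sampling with replacement changes the law by at most $n^2/\nu\le\eta/3$, and it produces independent uniform points in those $m'$-cells. Adding the three errors proves the lemma. ∎

For an $M$-cycle $\sigma$ and an $M'$-cycle $\sigma'$ with $M$ dividing $M'$, define
$$\Delta(\sigma',\sigma)=P_{\sigma'}\big([X_2]_M\ne\sigma([X_1]_M)\big)=\lambda\{x:[\sigma'x]_M\ne[\sigma x]_M\}.$$
The next lemma is a form of the ergodicity criterion of [7]. We include its proof.

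**Lemma 11.** *Let $\sigma_k$ be $M_k$-cycles, where $M_{k+1}\ge2M_k$ is a multiple of $M_k$. Suppose $\Delta(\sigma_{k+1},\sigma_k)\le2^{-k}/M_k$ for all large $k$. Then $\sigma_k$ converges almost everywhere to an invertible ergodic map $T$ preserving $\lambda$. Moreover $\|\ell_{\sigma_k}-\ell_T\|\to0$, and the finite-dimensional marginals of $P_{\sigma_k}$ converge weakly to those of the orbit of $T$ from a uniform point.*

**Proof.** By the Borel–Cantelli lemma, for almost every $x$ and all large $k$, the points $\sigma_l(x)$ with $l\ge k$ share an $M_k$-cell. Hence they converge to a limit $T(x)$. As an almost everywhere limit of measure-preserving maps, $T$ preserves $\lambda$. In particular, $T(x)$ is almost never an endpoint of a cell. We set $T=0$ on the exceptional null set. For large $k$,
$$e_k:=\lambda\{x:[Tx]_{M_k}\ne[\sigma_kx]_{M_k}\}\le\sum_{l\ge k}\frac{2^{-l}}{M_l}\le\frac{2^{1-k}}{M_k}.$$

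Since $\lambda\{T=1/2\}=0$, we have $\ell_{\sigma_k}\to\ell_T$ almost everywhere, hence in $L^1$. With probability at least $1-ne_k$, the first $n$ points of the orbit of $T$ visit the cells prescribed by $\sigma_k$. They are then within $1/M_k$ of the blurred orbit started in the same cell. This proves weak convergence.

For ergodicity, let $T^{-1}A=A$. Write $I_c$ for the $M_k$-cells and put $a_c=\lambda(A\cap I_c)$. Invariance gives $a_{\sigma_k(c)}=\lambda(A\cap T^{-1}I_{\sigma_k(c)})$, so
$$\sum_c|a_{\sigma_k(c)}-a_c|\le\sum_c\lambda\big(I_c\,\triangle\,T^{-1}I_{\sigma_k(c)}\big)=2e_k.$$
Because $\sigma_k$ is a single cycle, every cell average $M_ka_c$ is within $2M_ke_k\le2^{2-k}$ of $\lambda(A)$. The cell averages converge to $\mathbf 1_A$ in $L^1$. Hence $\lambda(A)\in\{0,1\}$.

Finally, any union $U$ of $M_k$-cells differs from $T^{-1}(\sigma_kU)$ by a set of measure at most $e_k$. Thus $T$ generates the Borel $\sigma$-algebra modulo null sets, which means that it is invertible. ∎

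**Lemma 12.** *Let $P$ be stationary and diffuse with marginal density $p\in\mathcal T_\beta$. For all $n\ge1$ and $\varepsilon\in(0,1)$, there is a jointly measurable random map $T$ that is almost surely invertible and ergodic with invariant density $p$, and has the following property. If $X_1\sim p$ is independent of $T$, then the law $Q$ of the orbit of $X_1$ is diffuse and $d_n(Q,P)\le\varepsilon$.*

**Proof.** The distribution function of $p$ is a bi-Lipschitz bijection of $\mathcal X$. Conjugating by it, we may assume $p=1$.

Draw an $M_1$-cycle $\sigma_1$ from Lemma 10 applied to $P$, with horizon $n$ and accuracy $\varepsilon/2$. Given $\sigma_1,\dots,\sigma_k$, draw an $M_{k+1}$-cycle $\sigma_{k+1}$ from Lemma 10 applied to $P_{\sigma_k}$, with $m=M_k$, horizon $n+k$ and accuracy $\varepsilon4^{-k}/M_k$. Each stage has finitely many possible outcomes.

The event defining $\Delta(\cdot,\sigma_k)$ is null under $P_{\sigma_k}$. Therefore
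$$\mathbb E[\Delta(\sigma_{k+1},\sigma_k)\mid\sigma_1,\dots,\sigma_k]\le4^{-k}/M_k.$$
By Markov's inequality and the Borel–Cantelli lemma, the hypothesis of Lemma 11 holds almost surely. Let $T$ be the limit, which is jointly measurable.

The laws $Q_k=\mathbb EP_{\sigma_k}$ are diffuse, and $d_{n+k}(Q_{k+1},Q_k)\le\varepsilon4^{-k}$. They are thus Cauchy in every $d_N$. By Lemma 11 and dominated convergence, their finite-dimensional marginals converge weakly to those of $Q$. Hence $d_N(Q_k,Q)\to0$ for every $N$. It follows that $Q$ is diffuse and that $d_n(Q,P)\le\varepsilon/2+\varepsilon/3$. ∎

The following statement implies Theorem 2.

**Proposition 13.** *Let $\beta\in(0,1)$ be rational. No estimator of $\ell_T$ from one orbit is weakly consistent for all invertible ergodic maps with invariant density in $\mathcal T_\beta$.*

**Proof.** Suppose $(\hat f_n)$ is such an estimator, and write $\beta=b/a$. We use (2) and (3) with $\mathcal W=\mathcal X$ and $\beta_k=\beta$. We construct $M_k$-cycles $\sigma_k$ with $M_k$ even, set $P_k=P_{\sigma_k}$ and $h_k=\ell_{\sigma_k}$, and maintain $P_k\Phi_k<1$. Start with the $2$-cycle $\sigma_0$ and with $N_0=2$.

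At stage $k$, write $\sigma=\sigma_{k-1}$, $M=M_{k-1}$ and $n=N_{k-1}$. Put
$$\Psi=\Phi_{k-1}+2^kM\,\mathbf 1\{[x_2]_M\ne\sigma([x_1]_M)\}.$$
The second term vanishes under $P_\sigma$, so $P_\sigma\Psi<1$.

*Step 1: processes with a rare region.* Fix $s\in\mathbb Z_a$, an integer $H$ and $\delta\in(0,1)$. As before, the values $s+1,\dots,s+b$ are rare for $s$. Take the following variables, all independent:

- $C_1$ is uniform on $\{0,\dots,M-1\}$;
- each $J_t$ is uniform on $\{0,\dots,H-1\}$, and each $U_t$ is uniform on $[0,1)$;
- each $I_t\in\{0,\dots,a-1\}$ takes every rare value with probability $\delta/a$, and the other values with equal probabilities.

Define
$$X_t=\frac{C_t}{M}+\frac{J_t}{MH}+\frac{I_t+U_t}{MHa},\qquad
C_{t+1}=\begin{cases}\sigma(C_t)+M/2 \pmod M&\text{if }I_t\text{ is rare},\\ \sigma(C_t)&\text{otherwise.}\end{cases}$$
Let $P^s$ be the law of this process. Both updates are permutations, so $C_2$ is uniform and independent of $(I_t,J_t,U_t)_{t\ge2}$. Hence $P^s$ is stationary. It is also diffuse.

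Its marginal density $p_s$ belongs to $\mathcal T_\beta$ and equals $\delta$ on the set $A_s$ of points whose index $I$ is rare. Every point lies in exactly $b$ of the sets $A_s$, so $a^{-1}\sum_sp_s=1$. A shift by $M/2$ exchanges the two halves of $\mathcal X$, which gives
$$P^s\big(X_1\in A_s,\ \mathbf 1\{X_2\ge1/2\}=h_{k-1}(X_1)\big)=0.\tag{6}$$

Under $P^s$ and under $P_\sigma$, the first $n$ points have densities at most $(Ma)^n$, whatever $H$ and $\delta$ are. Their $MH$-cells can be coupled to agree unless a rare value occurs, which has probability at most $n\delta$. By Lemma 9, we can fix $H$ large, $\delta$ small and $\eta>0$ such that $P^s\Psi\le1-3\eta$ for all $s$.

*Step 2: passing to orbits and waiting for the estimator.* Choose $\varepsilon\in(0,1)$ with
$$\varepsilon\sup\Psi\le\eta\qquad\text{and}\qquad 2^{k+1}\varepsilon/\delta<2^{-k}\eta.$$
Lemma 12 gives random maps $T^s$ whose averaged orbit laws $Q^s$ are diffuse and satisfy $d_n(Q^s,P^s)\le\varepsilon$. In particular $Q^s\Psi\le1-2\eta$.

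Since $n\ge2$ and $p_s=\delta$ on $A_s$, (6) yields
$$\mathbb E\,\lambda\{x\in A_s:\ell_{T^s}(x)=h_{k-1}(x)\}\le\varepsilon/\delta.$$
By Markov's inequality,
$$\mathbb P\big(\|\ell_{T^s}-h_{k-1}\|<\beta-2^{-k-1}\big)<2^{-k}\eta.\tag{7}$$

The estimator is consistent for almost every realization of $T^s$, and $p_s\ge\delta$. By dominated convergence, $\|\hat f_N-\ell_{T^s}\|\to0$ in probability, jointly over the map and the starting point. Together with (7), this gives $N_k>n$ such that $Q^s(E_k^c)<2^{-k}\eta$ for all $s$.

Let $Q=a^{-1}\sum_sQ^s$, and choose a compact $K_k\subset E_k$ with $Q(K_k^c)<2^{-k}\eta$. Then
$$Q\Psi'<1,\qquad\text{where}\quad\Psi'=\Phi_k+2^kM\,\mathbf 1\{[x_2]_M\ne\sigma([x_1]_M)\}.$$

*Step 3: returning to one cycle.* The law $Q$ is stationary and diffuse, with uniform marginal. Apply Lemma 10 with $m=M$, horizon $N_k$ and a sufficiently small error. It gives a random cycle $\sigma'$ with $\mathbb EP_{\sigma'}\Psi'<1$. Let $\sigma_k$ be a realization with $P_{\sigma_k}\Psi'<1$. The two terms of $\Psi'$ give
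$$P_{\sigma_k}\Phi_k<1\qquad\text{and}\qquad\Delta(\sigma_k,\sigma_{k-1})\le2^{-k}/M_{k-1}.$$

*Step 4: the limit.* By Lemma 11, the cycles converge to an invertible ergodic map $T$ preserving $\lambda$. The same lemma verifies the remaining hypotheses of Lemma 8, with $h=\ell_T$ and with $P$ the orbit law of $T$. Hence, for almost every starting point,
$$\liminf_{k\to\infty}\|\hat f_{N_k}-\ell_T\|\ge\beta.$$
The uniform density belongs to $\mathcal T_\beta$, so this contradicts consistency. ∎

## 5 Consequences for Prior Knowledge and Policy Evaluation

**Proof of Theorem 3.** Proposition 5 gives $1\Rightarrow2$. The implications $2\Rightarrow3$ and $4\Rightarrow5$ are immediate. For $2\Rightarrow4$, apply the rule to the pairs $(X_t,X_{t+1})$, $t<n$, whose target is $T$.

If statement 1 fails, Lemma 6 gives a dyadic $\beta$ with $\mathcal T_\beta\subset\mathcal P$. In particular $\mathcal P$ contains the uniform density. Proposition 7 with $\beta_k=\beta$ then rules out statement 3, and Proposition 13 rules out statement 5. ∎

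**Bounds on the density.** Of the two inequalities in $1/C\le d\mu/d\lambda\le C$, only the lower one matters for $L^1$ consistency. It implies UP on its own. A known upper bound $C>1$ is never sufficient, however close it is to $1$, because members of $\mathcal T_\beta$ are bounded by $1/(1-\beta)$. For divergence bounds the answer does not depend on the radius.

**Corollary 14.** *Let $\varphi:(0,\infty)\to\mathbb R$ be convex with $\varphi(1)=0$, set $\varphi(0)=\lim_{t\downarrow0}\varphi(t)$, and let $r>0$. Learning and reconstruction are possible over $\{p:\int\varphi(p)\,d\lambda\le r\}$ if and only if $\varphi(0)=\infty$.*

**Proof.** Subtracting a supporting line at $1$ does not change the class. We may therefore assume that $\varphi$ is nonnegative, nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$.

If $\varphi(0)=\infty$, then $\lambda\{p\le\delta\}\le r/\varphi(\delta)$ for small $\delta$, so UP holds. Otherwise every $p\in\mathcal T_\beta$ satisfies
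$$\int\varphi(p)\,d\lambda\le\beta\varphi(0)+\varphi\Big(\frac1{1-\beta}\Big).$$
This is at most $r$ for a small dyadic $\beta$, and Propositions 7 and 13 apply. ∎

For example, any known finite bound on $\mathrm{KL}(\lambda\,\|\,\mu)$ suffices. No positive bound on $\mathrm{KL}(\mu\,\|\,\lambda)$, on the Hellinger distance, or on total variation does.

**General instance spaces.** The choice of the interval is immaterial for learning functions.

**Corollary 15.** *A standard Borel space admits a rule that is consistent for all noiseless binary targets under all stationary ergodic processes if and only if it is countable.*

**Proof.** An uncountable standard Borel space is Borel isomorphic to $[0,1)$, so Theorem 1 applies. On a countable space, ergodicity ensures that almost surely every point of positive mass is eventually observed. The rule that repeats observed labels then has risk tending to zero. ∎

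**Policy evaluation.** An orbit of an ergodic map is a stationary ergodic Markov chain. Theorem 2 therefore limits what can be learned from a single run of a fixed policy.

**Corollary 16.** *Fix the known reward $r(x)=\mathbf 1\{x\ge1/2\}$ and a discount $\gamma\in(0,1/2)$. No estimator based on one trajectory is weakly consistent in $L^1(\mu)$ for the value function of every stationary ergodic Markov chain on $\mathcal X$.*

**Proof.** For the chain generated by $T$, the value function is $V(x)=\sum_{t\ge0}\gamma^tr(T^tx)$. The quantity $(V-r)/\gamma$ is at least $1$ where $\ell_T=1$, and at most $\gamma/(1-\gamma)<1$ elsewhere. Thresholding a consistent estimate strictly between these two values would contradict Theorem 2. ∎

## 6 Discussion on Averaging: No Online-to-Batch Conversion

One might hope that the failures occur only at rare sample sizes and disappear on average. They do not.

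**Corollary 17.** *No rule satisfies $N^{-1}\sum_{n\le N}R_n\to0$ in probability for all stationary ergodic processes and all binary targets.*

**Proof.** For a binary target, the absolute loss is affine in a prediction from $[0,1]$. The rule $N^{-1}\sum_{n\le N}\hat f_n$ therefore has risk exactly $N^{-1}\sum_{n\le N}R_n$. Apply Theorem 1 to this rule. ∎

In contrast, a single online rule has vanishing average prediction loss along the sequence, for every measurable binary target and every stationary process [6]. So under ergodicity alone the successive labels can always be predicted on average, yet no procedure always turns those predictions into a consistent estimate of the target.

## 7 Conclusion and Open Directions

Stationary ergodicity does not allow universal learning of functions or of dynamics, even from exact observations. Any fixed positive error is attainable, but a rule that is consistent under all block factors has risk approaching $1$ along a subsequence under some other ergodic process. Among assumptions that limit the deviation from a reference measure, uniform positivity is exactly what restores consistency.

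Theorem 3 does not extend as stated to arbitrary classes of marginals. A single known density that vanishes on an interval fails UP, yet it is learnable by the proof of Proposition 5 with that distribution as the reference measure. It would be interesting to characterize all learnable classes of marginals. One may also restrict the targets instead.

**Open Problem.** *Which classes of binary functions can be learned from noiseless samples under every stationary ergodic process?*
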